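\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\gossip}{\textsc{Gossip}}
\newcommand{\sync}{\textsc{Sync}}
\newcommand{\relay}{\textsc{Relay}}
\newcommand{\algs}{\textsc{TreeRel}}
\newcommand{\algp}{\textsc{ParTreeRel}}
\newcommand{\spread}{\textsc{Spread}}
\newcommand{\census}{\textsc{Census}}
\newcommand{\sweep}{\textsc{Sweep}}

\title{The energy cost of fault-tolerant scheduling\\ on a shared channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the energy needed to perform jobs of total length $L$ on $m$ machines, up to $m-1$ of which are crashed by an adaptive adversary. The machines share a channel without collision detection, and message size is not restricted. A machine may sleep, and energy is the total number of rounds that machines spend awake.

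For preemptive jobs we give a deterministic algorithm with energy $\cO(L+m\log m)$. If $L\ge m\log^{1+\delta}m$ for a fixed $\delta>0$, we show that the optimal energy, in the worst case over job sets, is
\[
L+\Theta\Bigl(\sqrt{mL\,\tfrac{\log L}{\log (L/m)}}\Bigr).
\]
For every $L\ge m$ we determine the second term within a factor $\cO((\log\log m)^2)$. Without preemption the energy can be larger by a factor of order $m$. We also find the time needed to achieve energy $(1+\varepsilon)L$. For every job set with longest job $\alpha$, at most $m/2$ crashes and $\varepsilon$ not too small, it is $\alpha+L/m+m/\varepsilon$ up to polylogarithmic factors. Our main tool is a deterministic gossip procedure that tolerates any number of crashes and uses optimal energy $\cO(m)$.
\end{abstract}

\section{Introduction}

We consider $m$ crash-prone machines that have to perform $n$ jobs of arbitrary lengths while communicating over a multiple-access channel. Klonowski, Kowalski, Mirek and Wong~\cite{KKMW} introduced this problem in order to understand what failures and preemption cost. Their measure is \emph{work}, which charges each machine for every round until it halts or crashes, and they suggest reading it as energy consumption.

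That reading is accurate for machines that cannot be switched off. However, much of the work is spent on waiting. One job of length $L$ costs $mL$ work even if nothing fails, because each machine has to stay available in case all the others crash. In the standard energy model for radio networks a waiting machine may sleep at no cost. We ask how much energy fault tolerance requires in that model.

Sleeping creates a difficulty of its own. A sleeping machine hears nothing and cannot be woken, yet it may hold the only copy of recent progress. There is no stable storage for checkpoints. Waking all machines for an announcement is unsafe as well, since the adversary wastes $m$ units of energy by crashing the one speaker.

\subsection{Previous and related results}

Performing unit jobs despite crashes is the \textit{Do-All} problem of Dwork, Halpern and Waarts~\cite{DHW}. They counted job executions and messages in a message-passing system, where waiting and listening are free. Their checkpointing protocols have cost $\cO(n+m\sqrt m)$, or $\cO(n+m\log m)$ with exponential running time. For recent progress on the time complexity of this problem see Fischer and Gelles~\cite{FG}.

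Chlebus, Kowalski and Lingas~\cite{CKL} moved the problem to the shared channel. They proved that without collision detection the optimal work under $f$ crashes is $\Theta(n+m\sqrt n+m\min\{f,n\})$. Weaker adversaries are studied in~\cite{KKM}, which also comments on the energy spent on transmissions. For preemptive jobs of total length $L$ and maximum length $\alpha$, the work bound given in~\cite{KKMW} is
\begin{equation}\label{eq:old}
L+\cO\bigl(m\sqrt L+m\min\{f,L\}+m\alpha\bigr).
\end{equation}
We know of no better energy bound for this problem, and of no earlier lower bound for it that allows sleep.

Energy on a shared channel has been studied in depth for leader election and counting without crashes~\cite{CKPWZ,CDJ}. King et al.~\cite{KPSY} considered low-energy broadcast when a bounded fraction of senders is faulty. In the sleeping model for message passing~\cite{CGP}, crash-tolerant consensus was studied by Meir et al.~\cite{MMPR}, and Meir and Peleg~\cite{MP} solved it with $\cO(\log f)$ awake rounds per machine. In that model a machine hears all other awake machines in one round, whereas on a channel it hears at most one. Fault-tolerant gossip with polylogarithmic amortized cost per machine is known in message passing and in shared memory; see~\cite{CKO,CKS}.

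Several of our ideas have known sources. Balancing checkpoints against lost work goes back to Young~\cite{You}, and checkpoints at more than one scale appear in~\cite{DHW}. Our lower bound is an online analogue of Valiant's depth reduction~\cite{Val}, and our relay resembles the depth-robust graphs of Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}. The gossip procedure uses renaming by expansion, cf.~\cite{CK}, and random transmission sets, cf.~\cite{KG}. The only substantial result we import is the existence of the ST-robust graphs of Blocki and Cinkoske~\cite{BC}, which build on Schnitger's grates~\cite{Sch}.

\subsection{Our results}

All our algorithms are deterministic, need no collision detection and tolerate $m-1$ crashes. They use messages of unrestricted size. We call energy minus $L$ the \emph{overhead}. Let $X^*(L,m)$ be the least overhead that can be guaranteed for every set of preemptive jobs of total length $L$.

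\begin{theorem}\label{thm:main}
Fix $\delta>0$. If $L\ge m\log^{1+\delta}m$, then
\[
X^*(L,m)=\Theta\bigl(\sqrt{mLH}\bigr),\qquad\text{where } H=\frac{\log L}{\log(L/m)}.
\]
Energy $\cO(L+m\log m)$ suffices for every $L$. If $m\le L\le m\log m$, then $X^*(L,m)=\Omega\bigl(m\log m/(\log\log m)^2\bigr)$.
\end{theorem}

Thus energy $(1+o(1))L$ suffices as soon as $L/(m\log m)\to\infty$, while a general bound $\cO(L+m)$ is impossible. The lower bounds use a single job. They hold even if all machines awake in a round exchange everything they know.

Without preemption the overhead is at least $(m-1)(\alpha-1)$, and we match this up to a constant factor and the preemptive overhead bound (Theorem~\ref{thm:nonp}).

The algorithm behind Theorem~\ref{thm:main} performs one task at a time, so we also give a parallel version. Suppose $\varepsilon\le1$ and $\varepsilon^2L\ge Cm\log m\log L$ for a suitable constant $C$. The parallel version then uses energy at most $(1+\varepsilon)L$. With at most $m/2$ crashes its time is $\alpha+L/m+m/\varepsilon$ up to polylogarithmic factors, and on every job set this is optimal up to such factors among deterministic algorithms with that energy (Theorems~\ref{thm:timelb} and~\ref{thm:par}).

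These algorithms rest on a gossip procedure with energy $\cO(m)$ under any number of crashes (Theorem~\ref{thm:gossip}).

\subsection{Paper structure}

Section~\ref{sec:prelim} gives the model and specifies gossip as a black box. Sections~\ref{sec:pre} and~\ref{sec:nonp} treat jobs with and without preemption, and Section~\ref{sec:time} treats time. Section~\ref{sec:gossip} implements the black box. We compare the bounds in Section~\ref{sec:comp} and conclude in Section~\ref{sec:concl}.

\section{Technical preliminaries}\label{sec:prelim}

We use the model of~\cite{KKMW} with sleep added. Logarithms are binary, $[y]=\{1,\dots,y\}$, and $m\ge4$.

\subsection{Machines and communication}

The machines have identifiers in $[m]$ and operate in synchronous rounds. In each round a machine is awake or asleep. An awake machine may perform one unit of a job, and may either transmit or listen. At the end of an awake round it halts or sets its \emph{alarm}, which is the next round in which it will be awake. The algorithm also specifies the first alarms. A sleeping machine does nothing.

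If exactly one machine transmits, all listeners receive its message. Otherwise they hear silence. Message size and local computation are not restricted.

\subsection{Adversarial model}

The adversary sees the states of the machines, including their alarms. Between rounds it may crash machines, whether asleep or awake, up to $m-1$ in total. A machine that has not crashed is \emph{live}. We write $f$ for the number of crashes in an execution.

\subsection{Complexity measures}

\emph{Energy} is the number of pairs (machine, round) such that the machine is awake in the round. \emph{Work} also counts the rounds in which a live machine sleeps before halting. \emph{Time} is the number of rounds until every machine has halted or crashed.

\subsection{Jobs, reliability and preemption}

All machines know the jobs. A job of length $\ell$ is a chain of $\ell$ unit \emph{tasks}, and a task may be performed only if its predecessor was performed in an earlier round. Tasks may be repeated. Machines learn about the progress of others only through the channel. An algorithm is \emph{reliable} if, whenever some machine never crashes, all jobs get performed and every machine halts or crashes. We consider only reliable algorithms.

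With preemption, a job may be interrupted and continued on any machine. Our algorithms pass the intermediate state of the job over the channel, so they handle the non-oblivious jobs of~\cite{KKMW}. Our lower bounds do not assume that such a state is needed. Without preemption, a job is performed only when one machine runs it from beginning to end.

\subsection{The gossip black box}

Our communication procedures have fixed durations. Each is run by an unknown set of \emph{participants} with distinct names in a known range $[y]$. Its \emph{survivors} are the participants that are live when it ends.

Machines always transmit everything they know. We say that $u$ \emph{reaches} $v$ in a procedure if $u=v$ or a chain of successful transmissions within the procedure leads from $u$ to $v$. So $v$ learns which machines reached it, and what they knew when the procedure began.

\begin{theorem}\label{thm:gossip}
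There is a deterministic procedure $\gossip(y)$ in which every survivor reaches every survivor. For any set of participants and any crashes, it uses $\cO(y)$ energy and $\cO(y\log^4(2y))$ rounds.
\end{theorem}

The proof is in Section~\ref{sec:gossip}. After \gossip\ the survivors may still differ in what they heard from crashed machines. We remove the differences with a standard halving recursion for consensus, cf.~\cite{MP}.

\begin{lemma}\label{lem:sync}
Suppose the live machines share a list of $M$ machines that includes them all. There is a procedure \sync, using $\cO(M\log m)$ energy and $\cO(M\log^5m)$ rounds, whose survivors agree on a new list and on a state of each job. The list contains all survivors and only participants. The states include all progress known to any survivor at the start.
\end{lemma}

\begin{proof}
Use places on the list as names and run \gossip. Each survivor proposes the set of machines that reached it and the most advanced job states it knows. Any such proposal is a valid outcome, so it remains to agree on one.

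To agree within an interval of at least two names, first let its left half agree recursively. Then run \gossip\ on the whole interval. Machines in the right half that are reached from the left half adopt its value. Finally, let the right half agree recursively.

By induction, the survivors hold one value, which was held by a participant at the start. Indeed, if a machine of the left half survives the \gossip, then the whole right half starts with its value and keeps it. Otherwise all survivors lie in the right half. There are $\cO(\log m)$ levels of recursion.
\end{proof}

\section{Preemptive model}\label{sec:pre}

In this section we prove Theorem~\ref{thm:main}, starting with the lower bound.

\subsection{Lower bound}

Consider a single job of length $L\ge m$. Here we allow arbitrary communication among machines awake in the same round. A round is \emph{active} if some machine is awake in it. A \emph{path} is an increasing sequence of active rounds in which any two consecutive rounds have an awake machine in common.

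\begin{lemma}\label{lem:path}
If machine $v$ never crashes, then some path of $L$ rounds ends in the last awake round of $v$.
\end{lemma}

\begin{proof}
Let machine $w$ be awake in round $r$. The \emph{past} of $r$ consists of $r$ and all rounds from which a path leads to $r$. For each machine, its awake rounds in this past form a prefix of its awake rounds. Modify the execution by crashing every machine except $w$ right after this prefix. The rounds in the past of $r$ are unchanged, and no other round before $r$ is active.

Take $w=v$, and let $r$ be its last awake round; one exists because all other machines might crash at the start. In the modified execution $v$ still halts in round $r$. By reliability, task $L$ is performed in the past of $r$. Next, let $w$ perform task $k>1$ in some round $r$. The modified execution shows that task $k-1$ is performed in an earlier round in the past of $r$. Concatenate the resulting paths and keep the last $L$ rounds.
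\end{proof}

Fix such a path $P$. The \emph{surplus} of a round is the number of machines awake in it, minus one if the round is on $P$. The total surplus equals the overhead, which we denote by $X$.

\begin{fact}\label{fact:distinct}
An interval of rounds in which $d$ distinct machines are awake has surplus at least $d-1$.
\end{fact}

\begin{proof}
The first appearances of these machines cost $d$ units. Each round of $P$ in the interval, except the first, contains a further appearance of some machine.
\end{proof}

\begin{lemma}\label{lem:sqrt}
The adversary can force $X=\Omega(\sqrt{mL})$.
\end{lemma}

\begin{proof}
Divide the active rounds into consecutive blocks of $K=\lceil\sqrt{L/m}\,\rceil$ rounds. If only one machine was awake in a block, crash it when the block ends, as long as crashes remain available. The path $P$ avoids each such block. If $m-1$ crashes occur, then $X\ge K(m-1)$. Otherwise every complete block either is avoided by $P$ or has two awake machines. By Fact~\ref{fact:distinct} we then have $X\ge\lfloor L/K\rfloor$.
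\end{proof}

To gain the factor $\sqrt H$ we attack at many time scales. The algorithm may react to crashes, so the adversary does not know in advance which machines will carry the progress. It does know that a machine with many alarms ahead of its own cannot act until all those machines have woken or crashed. It is therefore enough to crash the informed machines whose alarms come early.

\begin{lemma}\label{lem:scales}
Let $K,h\ge1$ be integers and $D=\lceil 800hK(K+L/m)\rceil$. Suppose that
\[
(2D)^h\le m/100\qquad\text{and}\qquad L\bigl((1+1/K)^h-1\bigr)\ge Km .
\]
Then the adversary can force $X\ge Km/10$.
\end{lemma}

\begin{proof}
Between rounds, each live machine that has not halted has an alarm. Its \emph{rank} is the number of such machines whose alarms are no later than its own. At any moment at most $r$ machines have rank at most $r$. The rank of a machine cannot increase while it sleeps, because machines with later alarms stay asleep too.

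Put $Q=8K$ and $\theta_i=(1+1/K)^{i-1}/K$. For $1\le i\le h$, divide the active rounds into consecutive \emph{level-$i$ blocks} of $D^i$ rounds. When a level-$i$ block $Y$ ends, its \emph{carriers} are the machines that were awake in $Y$ and now have rank at most $QD^i$. Let $u(Y)$ be the number of rounds of $Y$ that lie in no block cut so far. If $Y$ has at most $\theta_i u(Y)$ carriers, the adversary crashes them all, and we call $Y$ \emph{cut}. Blocks that end together are treated in increasing order of level.

The adversary stops for good at the end of the first level-$h$ block by which it has made at least $m/2$ crashes. Each round counts towards $u(Y)$ for at most one cut block $Y$. So one level-$h$ block accounts for at most $\theta_hD^h\le m/100$ crashes, and the total is below $m$.

We may assume $X\le Km$. From now on we consider only blocks inside the level-$h$ blocks completed while the adversary operates. These contain $T\le L+Km$ active rounds. Let $u_i$ be the number of those rounds that lie in no cut block of level at most $i$, so that $u_0=T$. Put $S=\sum_{i=1}^h\theta_iu_i$.

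\begin{claim}\label{cl:one}
$S\le X+0.01m$.
\end{claim}

\begin{proof}
The values $u(Y)$ of the uncut level-$i$ blocks add up to $u_i$. Hence $S$ is at most the number of pairs $(Y,v)$ in which $v$ is a carrier of $Y$. For such a pair let $r$ be the last awake round of $v$ in $Y$. Call the pair \emph{old} if $v$ was also a carrier of a lower-level block containing $r$.

If $(Y,v)$ is old and $Y$ has level $i$, then $v$ has slept since a moment when its rank was at most $QD^{i-1}$. So $Y$ is in at most $QD^{i-1}$ old pairs. There are thus at most $(h-1)QT/D$ old pairs.

Map each remaining pair to $(Z,v)$, where $Z$ is the level-$1$ block containing $r$. This map is injective: two pairs with the same image have nested blocks, and the pair with the larger block would be old. By Fact~\ref{fact:distinct} there are at most $X+T/D$ images. Finally, $hQT/D\le m/100$ by the choice of $D$.
\end{proof}

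\begin{claim}\label{cl:two}
At most $0.26m$ rounds of $P$ lie in cut blocks.
\end{claim}

\begin{proof}
Let $Y$ be a maximal cut block that meets $P$ but does not contain its last round, and let $i$ be its level. Let $r$ be the last round of $P$ in $Y$, and $r'$ the next round of $P$. Some machine is awake in both $r$ and $r'$. It was not a carrier of $Y$, so its rank at the end of $Y$ exceeded $QD^i$.

Each machine counted in that rank wakes in $(r,r']$ or crashes between $r$ and $r'$. The only round of $P$ in $(r,r']$ is $r'$. So the surplus and the crashes in this gap total at least $QD^i$. Different blocks give different gaps, and hence these blocks have at most $(X+m)/Q\le m/4$ rounds in all. A block containing the last round of $P$ adds at most $D^h\le m/100$.
\end{proof}

Suppose first that the adversary never stops. Then fewer than $D^h$ active rounds are left out of consideration, and Claim~\ref{cl:two} gives $u_h\ge L-0.27m\ge L/2$. Since $\sum_i\theta_i=(1+1/K)^h-1$, we get $S\ge Km/2$. Claim~\ref{cl:one} gives the bound.

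Suppose now that it stops. We sum by parts, using $\theta_{i+1}-\theta_i=\theta_i/K$:
\[
\frac m2\le\sum_{i=1}^h\theta_i(u_{i-1}-u_i)
=\frac{u_0-u_h}{K}+\sum_{i=1}^{h-1}\frac{\theta_i}{K}(u_i-u_h)
\le\frac{u_0-u_h+S}{K}.
\]
At most $X$ active rounds are off $P$, so $u_0-u_h\le X+0.26m$. Therefore $Km/2\le 2X+0.27m$, and $X\ge Km/10$.
\end{proof}

\begin{theorem}\label{thm:lb}
On a single preemptive job of length $L$, the adaptive adversary can force overhead $\Omega(\sqrt{mLH})$ if $L\ge m\log m$, and overhead $\Omega(m\log m/(\log\log m)^2)$ if $m\le L\le m\log m$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sqrt} covers bounded $m$, so let $m$ be large. Put $\lambda=\max\{L/m,\log m\}$ and $h=\lfloor\log m/(8\log\lambda)\rfloor$. For every $K\le\lambda$ we have $2D\le\lambda^4$, so $(2D)^h\le\sqrt m\le m/100$.

Let $L\ge m\log m$. Then $H=1+\log m/\log\lambda=\cO(1+h)$. If $h=0$, use Lemma~\ref{lem:sqrt}. Otherwise take $K=\lfloor\sqrt{\lambda h}\rfloor$. Lemma~\ref{lem:scales} applies because $L((1+1/K)^h-1)\ge Lh/K\ge Km$.

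Let $m\le L\le m\log m$, and take $K=\lfloor h/\log\log m\rfloor$. Lemma~\ref{lem:scales} applies because $(1+1/K)^h\ge2^{h/K}\ge\log m\ge K+1$.
\end{proof}

Both adversaries use only the history and the current alarms. The theorem therefore also holds for randomized algorithms that are reliable for every outcome of their coin tosses.

\subsection{Algorithm \algs}

We now present the Tree-Relay algorithm, \algs\ for short. Its basic unit is an \emph{epoch}, which we describe in the generality needed in Section~\ref{sec:time}.

A \emph{lane} is a sequence of tasks in a legal order, divided into \emph{chunks} of at most $b$ tasks. The \emph{position} of a machine in a lane is the number of initial chunks that it knows to be performed. A position is always stored and sent with the corresponding job states. A machine that hears of a larger position adopts it.

In an epoch the live machines share a list of $M$ machines. The list contains disjoint \emph{teams} of $q$ machines, each team with its own lane. Number the members of a team $0,\dots,q-1$, and fix an integer $B$ with $2\le B\le m$. The nonempty sets $[kB^i,(k+1)B^i)\cap[0,q)$, for $0\le i\le\lceil\log_Bq\rceil$, are the nodes of a tree, and we call them \emph{groups}. Each machine records, for each group containing it, whether it is \emph{enabled} for that group. At the start all members are enabled for the root only, and the team runs \relay\ on the root.

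\begin{algorithm}[ht]
\eIf{$G$ is a leaf}{
 reserve a slot of $b$ rounds; if the member of $G$ is enabled for $G$, it performs the chunk after its position, if there is one\;
}{
 let $G_1,\dots,G_k$ be the children of $G$, from left to right\;
 members of $G_1$ that are enabled for $G$ become enabled for $G_1$\;
 $\relay(G_1)$\;
 \For{$j=2,\dots,k$}{
  the members of $G_{j-1}\cup G_j$ run \gossip\;
  a member of $G_j$ becomes enabled for $G_j$ if it was reached by a machine enabled for $G_{j-1}$\;
  $\relay(G_j)$\;
 }
}
\caption{$\relay(G)$; machines sleep whenever they have nothing to do}
\end{algorithm}

The teams use their slots simultaneously and take turns on the channel for each \gossip. The epoch closes with one \gossip\ among all $M$ machines. A team member is \emph{useful} if it is enabled for its leaf and is live at the end of the epoch.

\begin{lemma}\label{lem:epoch}
Suppose $F$ listed machines are not live at the end of an epoch.
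\begin{enumerate}
\item[(a)] Each useful member of a team knows, before its slot, the results of all earlier useful members. At the end, all live machines know the results of all useful members.
\item[(b)] At most $BF$ team members are not useful.
\item[(c)] Apart from performing chunks, the epoch uses $\cO(M\log_Bm)$ energy. It lasts $qb+\cO(M\log^5m)$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s<t$ be useful. Let $G_i\ni s$ and $G_j\ni t$ be children of their lowest common ancestor. Machine $s$ survives the \gossip\ of $G_i\cup G_{i+1}$, so every machine enabled for $G_{i+1}$ knows its result. A machine becomes enabled for a group either by being enabled for its parent or by being reached by a machine enabled for its left neighbor. By induction, the result of $s$ is known to every machine enabled for $G_j$ or for a descendant of $G_j$. This includes $t$. The closing \gossip\ gives the second statement.

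(b) Call a group \emph{dead} if none of its members is live at the end. Call it \emph{clear} if neither it nor any ancestor has a dead sibling to its left. We claim that all members of a clear group that are live at the end are enabled for it. This is true for the root and passes from a group to its first child. For any other clear group, its left neighbor is clear and not dead. By induction that neighbor has an enabled member that survives their \gossip, which proves the claim.

So a member that is not useful lies in a maximal dead group or in a right sibling of one. Maximal dead groups are disjoint and have total size at most $F$. Each has at most $B-1$ right siblings, none larger than itself.

(c) On each level of a team's tree, the calls of \gossip\ have name ranges of total size at most $2q$. Apply Theorem~\ref{thm:gossip}.
\end{proof}

A crash can thus leave about $B$ machines idle, but it wastes at most one chunk. This allows a large $B$, and hence a tree with few levels.

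\begin{algorithm}[ht]
concatenate all jobs into one lane and cut it into $N=\lceil L/b\rceil$ chunks\;
let the list contain all $m$ machines\;
\Repeat{the agreed position is $N$}{
 run $\lceil\log B\rceil$ epochs, with the whole list as one team\;
 run \sync\ and adopt the agreed list and position\;
}
\caption{\algs\ with parameters $b$ and $B$}
\end{algorithm}

\begin{theorem}\label{thm:ub}
With suitable $b$ and $B$, algorithm \algs\ is reliable and performs any set of preemptive jobs with energy
\[
L+\cO\bigl(m\log m+\sqrt{mL\beta}\bigr),\qquad\text{where }\beta=1+\frac{\log m}{\log\bigl(2+L/(m\log m)\bigr)}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:epoch}(a), no chunk is performed twice by useful machines in the whole execution. Any other attempt is made by a machine that crashes in the same epoch. So performing chunks costs at most $L+bm$.

Call an iteration of the loop a \emph{phase}. A phase with a list of size $M$ spends $\cO(M\log m)$ further energy. Let $F$ be the number of listed machines that are not live at the end of its last epoch. All of them are removed by \sync. Hence the phases with $F\ge M/(2B)$ have list sizes adding up to at most $2Bm$.

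In any other phase, each epoch has at least $M/2$ useful machines. It raises the least position of a live machine by at least $M/2$, or to $N$. Counting the last phase separately, we obtain
\begin{equation}\label{eq:sumM}
\sum_{\text{phases}}M\le 2Bm+\frac{2N}{\log B}+m .
\end{equation}
In particular the algorithm ends, and it does so only when all chunks are performed. Its energy is at most
\begin{equation}\label{eq:energy}
L+bm+\cO\bigl(N\log_Bm+Bm\log m\bigr).
\end{equation}

Take $B=\min\{m,\lceil(2+L/(m\log m))^{1/3}\rceil\}$, so that $\log_Bm=\Theta(\beta)$. Take $b=\lceil\sqrt{L\beta/m}\,\rceil$. Then $bm+N\log_Bm=\cO(m+\sqrt{mL\beta})$. If $L\le m\log m$, then $B=2$. Otherwise $B^2\log B=\cO(L/(m\log m))$, which gives $Bm\log m=\cO(\sqrt{mL\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We always have $\beta=\cO(\log m)$, so the energy is $\cO(L+m\log m)$. If $L\ge m\log^{1+\delta}m$, then $L/(m\log m)\ge(L/m)^{\delta/(1+\delta)}$. Hence $\beta=\cO(H)$, and also $m\log m=\cO(\sqrt{mLH})$. The lower bounds are those of Theorem~\ref{thm:lb}.
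\end{proof}

For $m\le L\le m\log^2m$, the overheads in Theorems~\ref{thm:lb} and~\ref{thm:ub} differ by a factor $\cO((\log\log m)^2)$. Together with the case $\delta=1$ of Theorem~\ref{thm:main}, this gives the following.

\begin{corollary}
For every $L\ge m$, the overhead of \algs\ is $\cO\bigl((\log\log m)^2X^*(L,m)\bigr)$.
\end{corollary}

\section{Non-preemptive model}\label{sec:nonp}

Without preemption, a crash may destroy almost a whole job.

\begin{theorem}\label{thm:nonp}
On any set of non-preemptive jobs, the adaptive adversary can force energy at least $L+(m-1)(\alpha-1)$. A variant of \algs\ uses energy $L+\cO(m\alpha+m\log m+\sqrt{mL\beta})$.
\end{theorem}

\begin{proof}
For the lower bound let $\alpha\ge2$ and fix a longest job. Crash each machine that has run $\alpha-1$ of its tasks, until $m-1$ machines have crashed. The job cannot be completed before then. The complete runs of all jobs cost a further $L$.

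For the upper bound, take $b$ and $B$ as in Theorem~\ref{thm:ub}. Form chunks greedily from whole jobs, closing a chunk when its length reaches $b$. There are at most $\lceil L/b\rceil$ chunks, each shorter than $b+\alpha$. With slots of $b+\alpha$ rounds, the bound~\eqref{eq:energy} grows by $m\alpha$.
\end{proof}

\section{Towards fast solutions}\label{sec:time}

We return to preemptive jobs and ask how fast an algorithm with small overhead can be.

\subsection{Lower bound}

The proof adapts the notion of confirmed work from~\cite{CKL}.

\begin{theorem}\label{thm:timelb}
Let $m\ge10$ and $m/L\le\varepsilon\le1$. Suppose a deterministic algorithm always performs a given job set with energy at most $(1+\varepsilon)L$. Then some execution with at most $m/2$ crashes takes time $\Omega(\alpha+L/m+m/\varepsilon)$.
\end{theorem}

\begin{proof}
The terms $\alpha$ and $L/m$ are immediate. Suppose all executions with at most $m/2$ crashes take at most $T$ rounds. We may assume $T\le L/8$, because $L\ge m/\varepsilon$. Put $s=L/(8T)$.

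In each round, \emph{designate} the two transmitters with the smallest identifiers, or the only transmitter if there is just one. A task performed by a machine is \emph{reported} if that machine is designated in the same round or later. Let $v$ be a machine that never crashes. If we crash every other machine right after its last designated round, or at the start if it has none, the channel behaves as before. By reliability, every task has a performance that is reported or is made by $v$.

The adversary crashes any machine that is about to be designated and has performed at least $s$ tasks since it was last designated (or since the start). It applies this rule repeatedly, up to $\lfloor m/2\rfloor$ times in all.

If it makes fewer crashes, at most $2T(s+1)\le L/2$ performances are reported. Each of the at least $m/2$ remaining machines then performs at least $L/2$ tasks. This costs more than $2L$, a contradiction. So it makes $\lfloor m/2\rfloor$ crashes. The unreported tasks of the crashed machines are all overhead, so $s\lfloor m/2\rfloor\le\varepsilon L$. Hence $T=\Omega(m/\varepsilon)$.
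\end{proof}

\subsection{Algorithm \algp}

The parallel algorithm \algp\ has a parameter $0<\varepsilon\le1$ and works in stages. A stage begins with an agreed list of $M$ machines and agreed job states, with $U$ tasks outstanding. If $U<4m/\varepsilon$, the machines finish by running \algs\ with $b=1$ and $B=2$. Otherwise they set
\[
A=\min\bigl\{U,\max\{\alpha,U/M\}\bigr\},\qquad b=\lfloor\varepsilon U/(4m)\rfloor .
\]
They pack the unfinished parts of the jobs greedily into lanes, without splitting any of them, and close a lane when its length reaches $A$. Each of the $p$ closed lanes gets a team of $q=\lfloor M/p\rfloor$ machines. The stage consists of one epoch, with $B=2$ and chunks of $b$ tasks, followed by \sync.

\begin{theorem}\label{thm:par}
Let $L\ge2$. For any $f<m$, algorithm \algp\ is reliable and has
\begin{align*}
\text{energy }\ &(1+\varepsilon/4)L+\cO\bigl(\varepsilon^{-1}m\log m\log L\bigr),\\
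\text{work }\ &\cO\bigl((L+m\alpha+\varepsilon^{-1}m^2\log^5m)\log L\bigr).
\end{align*}
If $f\le m/2$, its time is $\cO\bigl((\alpha+L/m+\varepsilon^{-1}m\log^5m)\log L\bigr)$.
\end{theorem}

\begin{proof}
Closed lanes have lengths in $[A,2A)$, and fewer than $A$ tasks are left over. Hence $1\le p\le M$, $U\le3Ap$ and $pq\ge M/2$. It follows that $qb\le\varepsilon AM/m\le A$, so each lane has at least $q$ full chunks. It also follows that a stage lasts at most
\[
\tau=\varepsilon(\alpha+L/m)+\cO(m\log^5m)
\]
rounds. As before, each crash wastes at most one chunk, which gives at most $\varepsilon L/4$ in total.

Let $F$ be as in Lemma~\ref{lem:epoch}. The stages with $F\ge M/8$ have list sizes adding up to at most $8m$. Any other stage has at least $M/2-2F\ge M/4$ useful machines. Since $b\ge\varepsilon U/(8m)$, it removes a fraction at least $\varepsilon M/(32m)$ of the outstanding tasks. Thus $\sum M=\cO(\varepsilon^{-1}m\log L)$ over all stages.

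The stages spend $\cO(\log m)\sum M$ energy on communication, and their work is at most $\tau\sum M$. By~\eqref{eq:sumM} and~\eqref{eq:energy}, the final call of \algs\ adds $\cO(\varepsilon^{-1}m\log m)$ energy and $\cO(\varepsilon^{-1}m^2\log^5m)$ work. All live machines halt together, so time is at most work divided by $m-f$.
\end{proof}

\section{Implementing the black box}\label{sec:gossip}

It remains to prove Theorem~\ref{thm:gossip}. A fixed schedule will connect all but a small fraction of the survivors. The machines that cannot verify their success are few. They take names from a smaller range, gossip recursively, and share the task of contacting the others.

We may assume that $y$ is a power of two, and we write $k_j=y/2^j$. The combinatorial objects below are shown to exist by random choice. They can be found by exhaustive search and are fixed before the execution.

\subsection{Connecting most survivors}

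\begin{fact}[\cite{BC}, Theorem 3]\label{fact:st}
There is a constant $c$ such that for every $y$ there is a directed acyclic graph with $y$ inputs, $y$ outputs, at most $cy$ nodes and indegree at most $c$ that has the following property. After deleting any $k\le y$ nodes, there remain $y-k$ inputs and $y-k$ outputs with a path from each of these inputs to each of these outputs.
\end{fact}

\begin{lemma}\label{lem:spread}
For each fixed $\gamma\in(0,1)$ there is a procedure \spread\ with $\cO(y)$ energy and rounds that has the following property. All but at most $\gamma y$ survivors belong to a set, called the \emph{core}, in which everyone reaches everyone.
\end{lemma}

\begin{proof}
Give each node of the graph a committee of $d$ independent random names. Fix a set $A$ of at least $\gamma y$ names and a set of at least $\gamma y/2$ nodes. All their committees miss $A$ with probability at most $e^{-d\gamma^2y/2}$. There are at most $2^{(c+1)y}$ such pairs of sets. So for a large constant $d$ we can fix the committees so that every such $A$ is missed by fewer than $\gamma y/2$ of them.

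Each name $x$ first transmits in its own round while the committee of input $x$ listens. The nodes are then processed in topological order. Each member of a node's committee transmits in its own round. The committees of the node's successors listen, and so does name $x$ if the node is output $x$. The cost is $\cO(y)$.

If there are fewer than $\gamma y$ survivors, take the empty core. Otherwise delete the nodes whose committees contain no survivor, and apply Fact~\ref{fact:st}. The core consists of the survivors whose input and output are both among those it provides.
\end{proof}

\subsection{Gossip among few machines}

\begin{lemma}\label{lem:rename}
Let $12\le j\le\log y$. If there are at most $k_j$ participants, the survivors can obtain distinct names in $[z_j]$, where $z_j\le42y2^{-j/2}$ is a power of two. This takes $\cO(y2^{-j/2})$ energy and $\cO(y\log y)$ rounds.
\end{lemma}

\begin{proof}
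We use stages $t=j,\dots,\log y$, where stage $t$ starts with at most $k_t$ live participants lacking a new name. Let $g=2^{\lceil t/2\rceil}$ and $x=\lceil k_t/2\rceil$. We need six partitions of $[y]$ into classes of size $g$ such that every set of $x$ names meets more than $2x$ classes in total.

Choose the partitions at random, fix a set of $x$ names, and reveal their classes one at a time. Each of the $6x$ revealed classes repeats an earlier one with conditional probability at most $xg/y\le2^{-\lfloor t/2\rfloor}$. Failure requires at least $4x$ repeats. There are at most $(ey/x)^x\le2^{(t+3)x}$ sets. So the failure probability is at most $2^{(t+3)x}\,2^{6x}\,2^{-4x\lfloor t/2\rfloor}$, which is below $1$ for $t\ge12$.

Each partition gets $y$ rounds, one for each old name. A participant without a new name listens in the rounds of the smaller names in its class and transmits in its own round. If it heard nobody, it takes the triple (stage, partition, class) as its new name. These names are distinct.

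If $x$ live participants lacked a new name after the stage, then every class they meet would have given a name to someone. This is impossible, because there are more than $2x\ge k_t$ such classes. So fewer than $k_t/2$ remain, and none remain after the last stage. The stage uses at most $6k_tg$ energy and offers $6y/g$ names. Sum the geometric series and round up the number of names.
\end{proof}

Let $\census(j)$ denote this renaming followed by $\gossip(z_j)$. Since $z_j<y$, we may assume by induction that this \gossip\ is correct. Thus, with at most $k_j$ participants, all survivors of $\census(j)$ reach each other.

\subsection{Connecting few machines with most of the others}

\begin{lemma}\label{lem:sweep}
Fix $\eta>0$ and a sufficiently large constant $j_0$, depending on $\eta$, and let $y\ge2^{j_0}$. Suppose at most $k_{j_0}$ participants declare themselves \emph{callers}. There is a procedure $\sweep(\eta,j_0)$ in which each surviving caller reaches, and is reached by, all but at most $\eta y$ survivors. It uses $\cO(y)$ energy and rounds, plus at most $2j^2$ calls of $\census(j)$ for each $j_0\le j\le\log y$. Each such call has at most $k_j$ participants.
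\end{lemma}

\begin{proof}
The callers go through all $y$ names and divide the visits among themselves. They count themselves from time to time, and each takes a larger share as their number falls.

\paragraph{The procedure.}
There are steps $x=1,\dots,y$. Each consists of $R$ \emph{trials}, where $R$ is a constant depending on $\eta$. Let $w_j=y/2^{\lceil2\log j\rceil}$, so that $y/(2j^2)<w_j\le y/j^2$. For each $j$ with $j_0\le j\le\log y$, divide the steps into consecutive \emph{$j$-windows} of $w_j$ steps. For each such $j$, every trial has a fixed set of names called its \emph{$j$-set}.

A caller $v$ keeps its \emph{level} $a_v$ and a lower bound $t_v$ on the levels of all live callers. Both start at $j_0$. The caller takes part in a trial if it belongs to the trial's $a_v$-set. A trial of step $x$ has two rounds. In the first, the callers taking part transmit and the machine named $x$ listens. In the second, the roles are reversed. The machine named $x$ does not act as a caller in step $x$.

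The callers run $\census(j_0)$ before step $1$, and $\census(j)$ after each $j$-window. Calls due at the same point run in increasing order of $j$. Caller $v$ attends $\census(j)$ if $a_v\ge j$. Let $a$ be its level before the call. Afterwards it does the following.
\begin{itemize}
\item It raises $a_v$ to the largest level among the callers that reached it.
\item If $t_v\ge j$, it sets $t_v=a$. If in addition at most $k_{j+1}$ callers reached it, it raises $a_v$ to at least $j+1$.
\end{itemize}

\paragraph{The sets.}
We require the following for every $j$-window and all sets of names $A\subseteq A'$ with $|A'|\le k_j$.
\begin{enumerate}
\item[(S1)] The $j$-sets of the window contain at most $2Rw_j$ elements of $A'$, counted with multiplicity.
\item[(S2)] If $|A|\ge k_j/2$, then all but at most $\eta w_j/2$ steps of the window have a trial whose $j$-set meets $A'$ in exactly one name, and this name is in $A$.
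\end{enumerate}
Put each name in each $j$-set independently with probability $1/(2k_j)$. The count in (S1) has mean at most $Rw_j/2$. By the Chernoff bound, (S1) fails with probability at most $2^{-w_j}$. A trial has the property in (S2) with probability at least $1/8$. So (S2) fails with probability at most $2^{w_j}(7/8)^{R\eta w_j/2}$, which is at most $2^{-w_j}$ for large $R$.

For large $j_0$, there are at most $2^{(j+3)k_j}\le2^{w_j/2}$ pairs $(A,A')$. The total failure probability is therefore at most $\sum_{j\ge j_0}4j^2\,2^{-w_j/2}$. Since $w_j\ge2^j/(2j^2)$, this is below $1$ for large $j_0$.

\paragraph{Invariants.}
Outside the calls of \census, all live callers $u,v$ satisfy:
\begin{enumerate}
\item[(I1)] $t_v\le a_u$;
\item[(I2)] there are at most $k_{a_v}$ live callers;
\item[(I3)] $a_v\le a_u+1$.
\end{enumerate}
They hold initially. By (I2), each $\census(j)$ has at most $k_j$ participants. Suppose $v$ survives such a call with $t_v\ge j$. By (I1) all live callers attended, so all surviving callers adopt at least the old level of $v$. This preserves (I1). If $v$ raises its level to $j+1$ by the second rule, then at most $k_{j+1}$ callers are live and all have level at least $j$. Both statements stay true later, which gives (I2) and (I3), also for callers that copy this level. Neither $a_v$ nor $t_v$ ever decreases.

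\paragraph{Cost.}
The least level of a live caller never decreases. By (I3), level $j$ is used only while this minimum is $j-1$ or $j$. These steps form an interval $I_j$, and $\sum_j|I_j|\le2y$. By (I2), at most $k_j$ callers ever use level $j$. By (S1), they take part in trials at that level at most $2R(|I_j|+2w_j)$ times in total. So the trials use $\cO(y)$ energy.

\paragraph{Coverage.}
Suppose caller $v$ survives. Let $\kappa(x)$ be the integer $j$ such that the number of live callers at the start of step $x$ lies in $(k_{j+1},k_j]$. Let $\mu(x)$ be the least value $t_u$ of a live caller at that moment. Both functions are nondecreasing. Call step $x$ \emph{late} if $\mu(x)<\kappa(x)$.

Consider a late step with $\mu(x)=j$. At most $k_{j+1}$ callers are live. The next $\census(j)$ raises all levels to at least $j+1$, and the one after it does the same for all values $t_u$. So there are at most $2w_j$ late steps with $\mu(x)=j$.

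The steps with $\kappa(x)=j$ that are not late form an interval. By (I1) and (I2), all live callers have level exactly $j$ in these steps. Discard the first and last $j$-windows that meet the interval, and take any remaining window. Let $A'$ be the set of callers live at its start. Let $A$ be the set of callers live at the start of the step that follows it. Then $|A'|\le k_j$ and $|A|>k_j/2$.

By (S2), in all but $\eta w_j/2$ steps $x$ of this window, some $u\in A$ exchanges messages with the machine named $x$, or is that machine, provided that machine is a survivor. Caller $v$ reached $u$ in the initial census. Caller $u$ reaches $v$ in the $\census(j)$ that closes the window. Hence $v$ and the machine named $x$ reach each other.

The number of names not covered by this argument is at most $\eta y/2+4\sum_{j\ge j_0}w_j$. This is at most $\eta y$ for large $j_0$.
\end{proof}

\subsection{Procedure \gossip}

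Choose $j_3\ge12$ so that
\begin{equation}\label{eq:contract}
\sum_{j\ge j_3}5j^2\cdot42\cdot2^{-j/2}\le\frac12 .
\end{equation}
Put $\eta_2=2^{-j_3}/3$, and choose $j_2\ge j_3$ large enough for Lemma~\ref{lem:sweep} with $\eta_2$. Put $\eta_1=2^{-j_2}/3$, and choose $j_1\ge j_2$ large enough for it with $\eta_1$. We use \spread\ with $\gamma=2^{-j_1}/3$. Note that $\gamma\le\eta_1\le\eta_2$.

If $y<2^{j_1}$, the names transmit in turn while everyone listens. Otherwise the participants run Algorithm~\ref{alg:gossip}.

\begin{algorithm}[ht]
run \spread\ three times; $v$ is \emph{secure} if in the third run it is reached by more than $\gamma y$ machines that it reached in the first run\;
run $\sweep(\eta_1,j_1)$, as a caller if not secure\;
run \spread, and let $r_v$ be the number of machines that reach $v$ in it\;
run $\sweep(\eta_2,j_2)$, as a caller if $r_v\le\eta_1y$\;
run \spread, and let $r'_v$ be the number of machines that reach $v$ in it\;
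take part in $\census(j_3)$ if $r'_v\le(\eta_1+\eta_2)y$\;
\caption{$\gossip(y)$; code for participant $v$}
\label{alg:gossip}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:gossip}]
We first check the bounds on the numbers of callers and participants. All but $2\gamma y$ survivors of line~1 lie in the cores of both the first and the third run. If more than $\gamma y$ do so, they are all secure. Otherwise there are at most $3\gamma y$ survivors. In both cases line~2 has at most $3\gamma y=k_{j_1}$ callers.

In any run of \spread, at most $(\eta+\gamma)y$ survivors are reached by at most $\eta y$ machines. Indeed, if one of them is in the core, then the core has size at most $\eta y$. So line~4 has at most $k_{j_2}$ callers, and line~6 has at most $k_{j_3}$ participants.

Now fix a survivor $v$ of the whole procedure. We claim that after line~2 it has reached all but at most $\eta_1y$ live participants. If $v$ is a caller, this is Lemma~\ref{lem:sweep}. If $v$ is secure, then in the first run it reached more than $\gamma y$ survivors of the second run. One of them is in the core of the second run, so $v$ has reached that whole core.

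Consequently, a machine that is reached by more than $\eta_1y$ machines in any later line is reached by $v$. This covers all machines that are not callers in line~4. If more than $(\eta_1+\eta_2)y$ participants survive line~4, it also covers the surviving callers, by Lemma~\ref{lem:sweep}. Otherwise every survivor takes part in line~6, and $v$ reaches them all there.

Finally, there are at most $5j^2$ calls of $\census(j)$ for each $j\ge j_3$. Their renamings use $\cO(y)$ energy and $\cO(y\log^4y)$ rounds in total. All other non-recursive parts use $\cO(y)$ energy and rounds. By~\eqref{eq:contract}, the recursive calls have name ranges of total size at most $y/2$. Both bounds follow by induction.
\end{proof}

\section{Comparison}\label{sec:comp}

The table compares worst-case work and energy for three inputs, with up to $m-1$ crashes.

\begin{center}
\begin{tabular}{l|l|l}
Input & Work & Energy\\ \hline
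$m$ unit jobs & $\Theta(m^2)$ & $\cO(m\log m)$\\
one preemptive job of length $m^2$ & $\Theta(m^3)$ & $m^2+\Theta(m^{3/2})$\\
one non-preemptive job of length $m^2$ & $\Theta(m^3)$ & $\Theta(m^3)$
\end{tabular}
\end{center}

None of the three overhead terms in~\eqref{eq:old} is a lower bound on energy. The last two rows show that the measures also disagree about preemption. For a single long job, preemption does not change the order of the work, but it reduces the energy by a factor of order $m$.

The saving costs little in worst-case work. With $\varepsilon=1$, algorithm \algp\ has energy $\cO(L+m\log m\log L)$. For $L\ge m$ and $f=\Theta(m)$, its work is within a polylogarithmic factor of~\eqref{eq:old}.

\section{Conclusions}\label{sec:concl}

We determined the worst-case energy overhead of preemptive scheduling on a shared channel. The bounds match up to a constant factor for $L\ge m\log^{1+\delta}m$, and up to a factor $\cO((\log\log m)^2)$ for all $L\ge m$. In the formula $\sqrt{mLH}$, the factor $\sqrt{mL}$ balances checkpoints against lost tasks. The factor $\sqrt H$ appears because sleeping machines have to protect the progress at about $H$ time scales.

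Several questions remain. One is to close the gap for $L$ near $m$. Another concerns short jobs: Theorem~\ref{thm:lb} relies on one long job, and we do not know whether unit jobs can be performed with energy $\cO(L+m)$. Finally, our gossip procedure uses long messages and has large constants. It would be useful to obtain the same scheduling bounds with messages that carry only one job state and $\cO(\log(mL))$ further bits.

\begin{thebibliography}{99}

\bibitem{BC} J.~Blocki and M.~Cinkoske. A new connection between node and edge depth robust graphs. In \emph{ITCS 2021}. arXiv:1910.08920.

\bibitem{CDJ} Y.-J.~Chang, R.~Duan, and S.~Jiang. Near-optimal time-energy trade-offs for deterministic leader election. arXiv:2105.07518, 2021.

\bibitem{CKPWZ} Y.-J.~Chang, T.~Kopelowitz, S.~Pettie, R.~Wang, and W.~Zhan. Exponential separations in the energy complexity of leader election. In \emph{STOC 2017}.

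\bibitem{CGP} S.~Chatterjee, R.~Gmyr, and G.~Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. In \emph{PODC 2020}, pages 99--108.

\bibitem{CK} B.~S. Chlebus and D.~R. Kowalski. Asynchronous exclusive selection. In \emph{PODC 2008}.

\bibitem{CKL} B.~S. Chlebus, D.~R. Kowalski, and A.~Lingas. Performing work in broadcast networks. \emph{Distributed Computing}, 18(6):435--451, 2006.

\bibitem{CKO} B.~S. Chlebus, D.~R. Kowalski, and J.~Olkowski. Deterministic fault-tolerant distributed computing in linear time and communication. arXiv:2305.11644, 2023.

\bibitem{CKS} B.~S. Chlebus, D.~R. Kowalski, and A.~A. Shvartsman. Collective asynchronous reading with polylogarithmic worst-case overhead. In \emph{STOC 2004}.

\bibitem{DHW} C.~Dwork, J.~Y. Halpern, and O.~Waarts. Performing work efficiently in the presence of faults. \emph{SIAM J. Comput.}, 27(5):1457--1491, 1998.

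\bibitem{EGS} P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi. On sparse graphs with dense long paths. \emph{Computers and Mathematics with Applications}, 1:365--369, 1975.

\bibitem{FG} O.~Fischer and R.~Gelles. The task completion problem and its application to crash-resilient computation. arXiv:2605.17961, 2026.

\bibitem{KPSY} V.~King, C.~Phillips, J.~Saia, and M.~Young. Sleeping on the job: Energy-efficient broadcast for radio networks. arXiv:0710.2532, 2007.

\bibitem{KKM} M.~Klonowski, D.~R. Kowalski, and J.~Mirek. Ordered and delayed adversaries and how to work against them on a shared channel. arXiv:1706.08366, 2017.

\bibitem{KKMW} M.~Klonowski, D.~R. Kowalski, J.~Mirek, and P.~W.~H. Wong. Fault-tolerant parallel scheduling of arbitrary length jobs on a shared channel. arXiv:1710.07380, 2017. Also in LNCS 11651, pages 306--321, 2019.

\bibitem{KG} J.~Koml\'os and A.~G. Greenberg. An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels. \emph{IEEE Trans. Information Theory}, 31(2):302--306, 1985.

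\bibitem{MMPR} S.~Meir, H.~Mirault, D.~Peleg, and P.~Robinson. Time-optimal and energy-efficient deterministic consensus. In \emph{OPODIS 2025}. arXiv:2506.12282.

\bibitem{MP} S.~Meir and D.~Peleg. Recursive energy efficient agreement. arXiv:2602.03474, 2026.

\bibitem{Sch} G.~Schnitger. On depth-reduction and grates. In \emph{FOCS 1983}, pages 323--328.

\bibitem{Val} L.~G. Valiant. Graph-theoretic arguments in low-level complexity. In \emph{MFCS 1977}, pages 162--176.

\bibitem{You} J.~W. Young. A first order approximation to the optimum checkpoint interval. \emph{Commun. ACM}, 17(9):530--531, 1974.

\end{thebibliography}

\end{document}
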